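# One Neighbor State per Layer Is Enough on Undirected Graphs: Depth Bounds for Matching 1-WL with Hard Selective Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph selective attention networks (SATs) are meant both to ignore irrelevant neighbors and to be as expressive as the 1-dimensional Weisfeiler–Leman test (1-WL). However, the analysis of their expressive power gives every neighbor a positive weight. In this paper, we ask what it costs to exclude neighbors completely. We study deterministic networks of unrestricted width and *span* $k$: in each layer, a node ranks the states of its neighbors and receives at most the first $k$ distinct ones, with their multiplicities. For undirected graphs with at most $n$ nodes, we construct a network of span one and depth $41n$ that matches 1-WL. This is optimal up to the constant, because depth $n-1$ is necessary at every span. For directed graphs, where nodes read their in-neighbors, we prove that span $k\le n/6$ requires depth $\Omega(n^{3/2}/\sqrt k)$. Linear depth is thus attainable with span one on undirected graphs, but requires span $\Omega(n)$ on directed graphs. Lastly, on graphs of maximum degree $\Delta\ge2$ and unrestricted size, matching $T$ rounds of 1-WL takes $\Theta(T\lceil\Delta/k\rceil)$ layers.

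## 1 Introduction

Graph neural networks (GNNs) compute node representations by repeatedly aggregating features over neighborhoods. Their ability to separate nodes is bounded by 1-WL, and injective aggregation attains this bound [1, 2]. Attention-based GNNs [3] first score the neighbors of a node and then aggregate according to the scores.

He, Zhou, Ong and Cong [4] argue that many neighbors should be left out of the aggregation. Their SATs use node-node dissimilarity to narrow the scope of attention, by analogy with the limited apprehension span of humans. They also argue that SATs reach the power of 1-WL. These two aims conflict, since a layer that excludes a neighbor loses information about the neighborhood. Both attention rules of [4] in fact give every neighbor a positive weight, and the proofs there use this positivity.

In this paper, we investigate how far the scope can be narrowed without losing expressive power. A node can compensate for a narrow scope by scanning its neighbors over several layers. With one neighbor state per layer, this matches 1-WL on $n$-node graphs in $O(n^2)$ layers, against $O(n)$ for full aggregation. We show that the need for such a slowdown depends on whether the edges are directed. All results concern deterministic networks of unrestricted width, in which a node receives each selected state with its multiplicity. Our contributions are the following.

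- We construct a span-one network of depth $41n$ that matches 1-WL on all undirected graphs with at most $n$ nodes. Over a finite feature set, each of its layers can be computed by two SAT heads with hard scopes and a multilayer perceptron (MLP).
- We prove that every network of span $k\le n/6$ needs depth $\Omega(n^{3/2}/\sqrt k)$ to match 1-WL on directed graphs with at most $n$ nodes. The bound already holds for separating two nodes of one graph, as in semi-supervised learning.
- We show that scanning is optimal within a factor of two when only the degree and the number of 1-WL rounds are bounded.

## 2 Related work

*Attention and expressive power.* Hard top-$k$ graph attention was proposed by Gao and Ji [5]. Zhang and Xie [6] showed that cardinality information restores the power of soft attention. De Schouwer et al. [7] proved that top-$k$ transformers approximate full-attention transformers in $L^p$, allowing arbitrarily many layers. Resource bounds for GNNs and for simulating 1-WL [8, 9, 10] restrict the width or the message size, and every neighbor is heard. We leave the width free and restrict the number of states heard. We know of no earlier subquadratic upper bound for span one, and no earlier superlinear lower bound.

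*Restricting communication in networks.* Gossip algorithms simulate full-neighborhood communication with one initiated contact per node and round [11]. They use identifiers and two-way exchanges, so a node may hear from all its neighbors in one round. Lempiäinen [12] determined the cost of receiving a set of messages in place of a multiset. The work closest to our construction is that of Di Luna and Viglietta [13]. They recover ratios of class sizes in anonymous networks by counting the edges between non-branching classes in two ways, and Eq. (4) below is a version of their identity. Their nodes hear all neighbors, whereas we use the identity to predict neighbors that are not heard. We also use the weighted majority algorithm [14], and the device from partition refinement of obtaining one count by subtraction [15].

## 3 Selective attention networks of bounded span

In this section, we define the layers and relate them to SATs. We then describe the span-one network and the scanning baseline.

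### 3.1 Notations

Graphs are finite and simple. Each node $v$ has a feature $x_v$ from a countably infinite set. Let $\Gamma_v$ be the set of neighbors of $v$, excluding $v$. In a directed graph these are the in-neighbors, and we say that $v$ *reads* them. The 1-WL colors are
$$\mathrm{wl}_0(v)=x_v,\qquad \mathrm{wl}_{t+1}(v)=\big(\mathrm{wl}_t(v),\{\!\{\mathrm{wl}_t(u):u\in\Gamma_v\}\!\}\big).$$

### 3.2 Selective attention layers of bounded span

A *network of span $k$* assigns to every state a strict total order on states, called its ranking, and an integer between $0$ and $k$. The states of the nodes are
$$h^0_v=x_v,\qquad h^{l+1}_v=\big(h^l_v,\ \mathrm{Top}\,\{\!\{h^l_u:u\in\Gamma_v\}\!\}\big). \tag{1}$$
Here $\mathrm{Top}$ keeps the assigned number of distinct states that come first in the ranking of $h_v^l$, or all of them if there are fewer. It keeps their multiplicities. We call $l$ the time.

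A state records the whole history of its node. Two neighbors therefore count as one only if no layer has told them apart, in which case no ranking could separate them.

A network *matches $T$ rounds of 1-WL at depth $l$* on a class of graphs if $h^l_v=h^l_{v'}$ implies $\mathrm{wl}_T(v)=\mathrm{wl}_T(v')$, for all nodes $v,v'$ of any two graphs in the class. It *matches 1-WL* at depth $l$ if this holds for every $T$.

Eq. (1) allows arbitrary rankings, while SATs use a symmetric dissimilarity. To compare them, let $\mathbf h_v$ be a vector representation of $v$, and put $\mathbf z_v=\mathbf W\mathbf h_v$ and $S_{vu}=\|\mathbf z_v-\mathbf z_u\|^2$. Let the scope $R_v$ consist of $v$ and those neighbors for which $S_{vu}$ is zero or one of the $k$ smallest positive values. A *hard contractive head* outputs
$$\frac{\epsilon}{|R_v|}\mathbf z_v+\sum_{u\in R_v}\frac{e^{-\beta S_{vu}}}{\sum_{u'\in R_v}e^{-\beta S_{vu'}}}\,\mathbf z_u ,\qquad \epsilon\in(0,1),\ \beta\in(0,1]. \tag{2}$$
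This is the contractive aggregation of [4], with feature dissimilarity and uniform feature correlations, restricted to $R_v$.

**Proposition 3.1.** *On graphs with at most $n$ nodes and features from a finite set, every layer of span $k$, acting on one-hot codes of states, is computed exactly by two hard contractive heads followed by a node-wise MLP.*

The proof is in the supplementary materials.

### 3.3 The architecture of the span-one network

We describe the network as a procedure run by each node. All its variables are functions of the node's state.

*Queries.* In one layer, a node can *ask for* a neighbor whose state has a given property, by ranking such states first. It either learns that there is none, or obtains a *reply*: one such state and the number of neighbors holding it.

To *enumerate* the neighbors with a property that does not change over time, the node repeatedly asks for such a neighbor whose state extends no earlier reply of this enumeration. The holders of the replies partition the neighbors with the property. An enumeration with $r$ replies takes $r+1$ layers.

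*Marked colors.* The nodes compute colors
$$c_0(v)=x_v,\qquad c_{t+1}(v)=\big(c_t(v),\ \{\!\{c_t(u):u\in\Gamma_v\}\!\},\ m_{t+1}(v)\big), \tag{3}$$
where the *mark* $m_{t+1}(v)$ is either blank or a state. Erasing all marks recursively turns $c_t$ into $\mathrm{wl}_t$. The color $c_t(v)$ has *level* $t$. The first component of a color $a$ of positive level is its *parent* $\pi a$, and children, siblings and grandchildren are defined accordingly.

The network uses a fixed function $\mathrm{guess}(\sigma,p)$, constructed in Lemma S.1. It proposes a child of the color $p$, given a list $\sigma$ of colors on which it has previously failed.

*Phases.* In phase $t$, node $v$ computes $c_{t+1}(v)$ and a list $\sigma_{t+1}(v)$. In phase $0$, it enumerates all its neighbors and uses a blank mark and an empty list. Phase $t\ge1$ has five steps.

1. **Wait.** Ask for a neighbor that has not finished phase $t-1$, until there is none.
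2. **Adopt.** Attend to a neighbor $u$ with the longest list $\sigma_t(u)$. Let $\sigma$ be the longer of this list and $\sigma_t(v)$, keeping $\sigma_t(v)$ if there is a tie or no neighbor.
3. **Mark.** Ask for a neighbor that flagged $c_{t-1}(v)$ in step 5 of phase $t-1$. If there is one, let $m_{t+1}(v)$ be the current state of $v$. Otherwise leave it blank.
4. **Guess.** Ask for a neighbor $u$ such that no entry of $\sigma$ has parent $c_{t-1}(u)$ and $c_t(u)\ne\mathrm{guess}(\sigma,c_{t-1}(u))$. Append $c_t(u)$ to $\sigma$, and repeat until there is no such neighbor. Set $\sigma_{t+1}(v)=\sigma$. For a color $q$ of level $t-1$, let $f(q)$ be the entry of $\sigma$ with parent $q$ if there is one, and $\mathrm{guess}(\sigma,q)$ otherwise.
5. **Count.** Enumerate the *exceptional* neighbors, namely those with $c_t(u)\ne f(c_{t-1}(u))$. *Flag* every color that is the level-$t$ color of two or more replies.

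The color $c_t(v)$ tells $v$ how many neighbors have each color $q$ of level $t-1$. Subtracting the exceptional ones gives the number with color $f(q)$. Hence $v$ knows $c_{t+1}(v)$ at the end of step 5.

### 3.4 Depth of exhaustive scanning

With span $k$ and at most $\Delta$ neighbors per node, all neighbors can be enumerated in $\lceil\Delta/k\rceil$ layers. Doing this once per round matches $T$ rounds at depth $T\lceil\Delta/k\rceil$, on directed and undirected graphs.

On graphs with at most $n$ nodes, matching $2n$ rounds is the same as matching 1-WL, because the color partition of the disjoint union of two such graphs is stable by then. Scanning therefore matches 1-WL at depth $2n\lceil n/k\rceil$.

## 4 Theoretical analysis

In this section, we first bound the depth of the span-one network. We then show that it has no counterpart on directed graphs, and that its depth must depend on $n$.

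**Theorem 4.1.** *For every $n$, there is a network of span one that matches $T$ rounds of 1-WL at depth $5T+31n$ on all undirected graphs with at most $n$ nodes, for every $T\ge1$. In particular, it matches 1-WL at depth $41n$. No network of any span matches 1-WL on these graphs at depth less than $n-1$.*

The full proof is in the supplementary materials and has three ingredients. Since edges are symmetric, colors can be predicted with $O(n)$ mistakes in total. Since a node adopts the longest available list, any time it spends waiting for a neighbor's mistakes is charged to its own list. Finally, when counting one color takes many layers, the marks split that color into equally many classes, and there are fewer than $n$ splits overall.

Theorem 4.1 shows that attending to all neighbors saves only a constant factor in worst-case depth on undirected graphs. The next theorem shows that the saving is polynomial on directed graphs.

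**Theorem 4.2.** *Let $1\le k\le n/6$, and let $T$ be even with $2\le T\le(n-4)/3$. For every network of span $k$, there is a directed graph with at most $n$ nodes containing two nodes that $T$ rounds of 1-WL separate, but whose states are equal at every time $l\le T\sqrt{n/(6k)}$.*

The proof, also in the supplementary materials, passes a difference between two nodes along a cycle of dense blocks. At each block, the difference is hidden among about $\sqrt{nk}$ decoys, each of which has just received a new bit. Other nodes can inspect the decoys, but their reports must travel around the whole cycle to be of use. The same decoys serve again on every lap.

For graphs of bounded degree and unrestricted size, even undirected edges give almost no advantage over scanning.

**Theorem 4.3.** *Let $\Delta\ge2$ and $T,k\ge1$. The least depth at which a network of span $k$ matches $T$ rounds of 1-WL on all undirected graphs of maximum degree at most $\Delta$ lies between*
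$$\lceil\Delta/k\rceil+(T-1)\lceil(\Delta-1)/k\rceil\quad\text{and}\quad T\lceil\Delta/k\rceil .$$

The proof is again deferred. The first two theorems determine the span needed for linear depth.

**Corollary 4.4.** *Consider networks of span $k=k(n)\ge1$ and depth $O(n)$ that match 1-WL on all graphs with at most $n$ nodes. For undirected graphs they exist for every $k$. For directed graphs they exist if and only if $k=\Omega(n)$.*

*Proof.* The undirected case is Theorem 4.1. In the directed case, scanning has linear depth when $k=\Omega(n)$. Conversely, for $k\le n/6$, Theorem 4.2 with the largest allowed $T$ gives depth $\Omega(n\sqrt{n/k})$. ∎

*Remarks.* In the graphs constructed for Theorems 4.2 and 4.3, the neighbors of any node have distinct features, so $k$ states means $k$ neighbors. These theorems therefore cover every deterministic GNN that aggregates and normalizes over its $k$ best-scoring neighbors, with arbitrary pairwise scores, arbitrary updates, and ties broken by input features. Indeed, by induction on layers, its representations are functions of the states in Eq. (1) for suitable rankings. The proofs use the span only through Lemma S.2, which can be applied once per head. For $H$ heads, they hold with $Hk$ in place of $k$.

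Theorem 4.3 uses one fixed tree with named nodes, so it also allows structural dissimilarities computed from the adjacency matrix. Theorem 4.2 does not allow such global preprocessing. Neither allows global readouts between layers. Theorem 4.1 concerns expressive power only, and we make no claim about small width, precision, running time or learnability.

## 5 Conclusion

In this paper, we have studied the depth needed to combine hard neighbor selection with the power of 1-WL, for deterministic networks of unrestricted width. One neighbor state per layer, with its multiplicity, gives the optimal order of depth on undirected graphs. On directed graphs, the same order of depth requires linear span. The exact depth for span one on directed graphs remains open between $\Omega(n^{3/2})$ and $O(n^2)$.

## References

[1] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR 2019.

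[2] C. Morris et al. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI 2019.

[3] P. Veličković et al. Graph attention networks. ICLR 2018.

[4] T. He, H. Zhou, Y.-S. Ong, G. Cong. Not all neighbors are worth attending to: Graph selective attention networks for semi-supervised learning. arXiv:2210.07715.

[5] H. Gao, S. Ji. Graph representation learning via hard and channel-wise attention networks. KDD 2019.

[6] S. Zhang, L. Xie. Improving attention mechanism in graph neural networks via cardinality preservation. IJCAI 2020.

[7] J. De Schouwer, H. Sáez de Ocáriz Borde, X. Dong. k-Maximum inner product attention for graph transformers and the expressive power of GraphGPS. arXiv:2604.03815.

[8] A. Loukas. What graph neural networks cannot learn: Depth vs width. ICLR 2020.

[9] A. Aamand et al. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS 2022.

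[10] G. Cui et al. How hard is it for message-passing GNNs to simulate one step of the Weisfeiler-Lehman test? arXiv:2410.01308.

[11] K. Censor-Hillel, B. Haeupler, J. Kelner, P. Maymounkov. Global computation in a poorly connected world: Fast rumor spreading with no dependence on conductance. STOC 2012.

[12] T. Lempiäinen. Ability to count is worth Θ(Δ) rounds. arXiv:1505.02322.

[13] G. A. Di Luna, G. Viglietta. Computing in anonymous dynamic networks is linear. FOCS 2022.

[14] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. Information and Computation 108, 1994.

[15] R. Paige, R. E. Tarjan. Three partition refinement algorithms. SIAM Journal on Computing 16, 1987.

[16] Y. Bilu, N. Linial. Monotone maps, sphericity and bounded second eigenvalue. Journal of Combinatorial Theory B 95, 2005.

## Supplementary materials

### Proof of Proposition 3.1

Number the finitely many possible states at the given time $1,\dots,M$. Let $\rho_a(b)\in\{1,\dots,M\}$ be the position of $b$ among them in the ranking of $a$. Put $\delta_{aa}=0$, and for $a<b$ put
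$$\delta_{ab}=\delta_{ba}=(M-a)M+\rho_a(b).$$
For fixed $a$, the values $\delta_{ab}$ are distinct. Among $b\ne a$, the states $b>a$ have the smallest values, in the order of the ranking of $a$.

We realize these values by the standard perturbation of a regular simplex [16]. Choose $\gamma$ so that $\frac12(\gamma I-\delta)$ is positive definite and $ne^{-\beta\gamma}<1$. This matrix is the Gram matrix of linearly independent vectors $\mathbf z_a$, and $\|\mathbf z_a-\mathbf z_b\|^2=\gamma+\delta_{ab}$ for $a\ne b$. Take them as the columns of $\mathbf W$.

Let $v$ have state $a$, and let $m_b$ be the number of neighbors with state $b$ in its scope. Write $Y$ for the denominator of the attention weights in Eq. (2). The output has coefficient $(1+m_a)/Y+\epsilon/|R_v|$ on $\mathbf z_a$, and coefficient $m_be^{-\beta(\gamma+\delta_{ab})}/Y<1/Y$ on each other $\mathbf z_b$.

The largest coefficient identifies $a$. The sum of the coefficients is $1+\epsilon/|R_v|$, which identifies $|R_v|$. We can then recover $(1+m_a)/Y$ and all other $m_b/Y$. These sum to $|R_v|/Y$, so all multiplicities are determined.

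Thus this head reveals $a$, $m_a$, and the first $k$ neighbor states numbered above $a$, with multiplicities. A second head with the reversed numbering does the same for the states below $a$. Together they determine the next state. The resulting map has a finite domain, so a ReLU MLP computes it exactly. ∎

### Proof of Theorem 4.1

**Preliminaries.** Fix an undirected graph with at most $n$ nodes, and any colorings $c_0,c_1,\dots$ satisfying Eq. (3). A color $a$ is *real* if some node has it, and $V_a$ is the set of such nodes. Let $n_t$ be the number of real colors of level $t$, so that $n_0\le n_1\le\dots\le n$.

Write $a[b]$ for the multiplicity of $b$ in the multiset of $a$, and say that $b$ *occurs in* $a$ if $a[b]>0$. The *closure* of a set of colors is obtained by repeatedly adding parents and occurring colors. Closures of real colors consist of real colors.

A real color $a$ is *calm* if its level is at least $2$ and $V_a=V_{\pi\pi a}$. If $a$ is calm and $b$ is a real color one level lower, counting adjacent pairs in $V_a\times V_b$ gives
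$$|V_a|\,a[b]=|V_b|\,b[\pi\pi a]. \tag{4}$$
For every real $a$ of level at least $2$ and every $q$ two levels lower, we also have
$$\sum_{b:\ \pi b=q}a[b]=(\pi a)[q]. \tag{5}$$

We need two counts. First,
$$\sum_{q\text{ real}}(\text{number of real children of }q-1)=\sum_t(n_{t+1}-n_t)\le n-1. \tag{6}$$
Second, at most $4n$ real colors are not calm. A color with $g\ge2$ real grandchildren contributes $g\le2(g-1)$ of them, so level $t\ge2$ has at most $2(n_t-n_{t-2})$. Summing over $t$ and adding $n_0+n_1$ gives at most $4n$.

**Lemma S.1.** *There is a function $\mathrm{guess}$, depending only on $n$, with the following property. Suppose every calm color has a blank mark. Let $a_1,\dots,a_r$ be real colors of positive level with distinct parents, such that $\mathrm{guess}((a_1,\dots,a_{i-1}),\pi a_i)\ne a_i$ for all $i$. Then $r<27n$.*

*Proof.* We define a predictor that uses advice bits, and then remove the advice by voting.

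*Candidates.* Let $K$ be a finite closed set of real colors, and let $Z$ be a finite set of calm colors. Join two siblings if both occur in one member of $Z$, and call colors *linked* if they lie in the same connected component. By Eq. (4), the ratio $|V_b|/|V_{b'}|$ of linked real colors can be computed from $Z$.

For $p\in K$, define a set $C(p)$ of candidate children by induction on the level. If $p$ has children in $K$, they form $C(p)$. If it has none and its level is $0$, then $C(p)=\emptyset$. Otherwise, for each $q$ occurring in $p$, let
$$B_q=\{b\in C(q):b[\pi p]>0\}.$$
If every $B_q$ is nonempty and pairwise linked, define, for $b\in B_q$,
$$\mu(b)=p[q]\cdot\frac{|V_b|\,b[\pi p]}{\sum_{b'\in B_q}|V_{b'}|\,b'[\pi p]}. \tag{7}$$
The fraction is read as $1$ when $|B_q|=1$, and otherwise involves only known ratios. If all values are integers, let $C(p)=\{(p,\mu,\text{blank})\}$. In all remaining cases, let $C(p)=\emptyset$.

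Call a real color $a$ of positive level *missed* if $\pi a\in K$ and $a\notin C(\pi a)$. A missed color is not in $K$.

*Claim.* Let $a$ be missed, and let $a^*$ be a missed color of lowest level in the closure of $a$. Then either $a^*$ is not calm, or two unlinked siblings occur in $a^*$.

Suppose neither holds, and put $p=\pi a^*$. Since $a^*$ is the only real child of $p$, the color $p$ has no child in $K$. If $b$ occurs in $a^*$, then $\pi b$ occurs in $p$ by Eq. (5), so $\pi b\in K$. By minimality, $b\in C(\pi b)$.

Now let $q$ occur in $p$. By Eq. (5), some child of $q$ occurs in $a^*$, and it lies in $C(q)$. The set $C(q)$ is either contained in $K$ or has a single element, so all its elements are real. By Eq. (4), $B_q$ is then exactly the set of children of $q$ occurring in $a^*$. These are linked by assumption. Eqs. (4) and (5) show that Eq. (7) gives $\mu(b)=a^*[b]$. The mark of $a^*$ is blank, so $C(p)=\{a^*\}$. This contradiction proves the claim.

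*Experts.* Each string $\omega\in\{0,1\}^{5n}$ defines an expert, which starts with $Z=\emptyset$. Having seen $a_1,\dots,a_{i-1}$ and given a color $p$, it lets $K$ be the closure of $\{a_1,\dots,a_{i-1},p\}$. It predicts the element of $C(p)$ if there is exactly one, and otherwise abstains.

When it is then shown $a_i$, with $p=\pi a_i$, it checks whether $a_i$ is missed. If so, it finds $a^*$ as in the claim and reads the next bit of $\omega$. It adds $a^*$ to $Z$ if that bit is $1$. All choices follow a fixed order on colors. An expert that cannot carry out an instruction abstains, and an abstention counts as an error.

Consider the advice whose successive bits say whether $a^*$ is calm. With this advice, $Z$ contains only calm colors. A non-calm $a^*$ belongs to $K$ at all later steps, so there are at most $4n$ misses of this kind. By the claim, a calm $a^*$ merges two linked classes of real siblings, which happens at most $n-1$ times by Eq. (6). Hence there are fewer than $5n$ misses, and $5n$ bits suffice.

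Any other error of this expert has $|C(\pi a_i)|\ge2$, so $\pi a_i$ has at least two real children. The parents are distinct, so Eq. (6) allows at most $n-1$ such errors. This expert therefore makes fewer than $6n$ errors.

*Voting.* Give each expert weight $2^{-e}$, where $e$ is its number of errors on $\sigma$. Let $\mathrm{guess}(\sigma,p)$ be the prediction supported by more than half of the total weight, or a dummy symbol if there is none. At each $a_i$, at least half of the weight errs, so the total weight is multiplied by at most $3/4$. Thus $2^{-6n}\le2^{5n}(3/4)^r$, and $r\le11n/\log_2(4/3)<27n$. ∎

**Termination.** Run the network of Section 3.3 with this function. Step 4 appends at most one color for each value of $c_{t-1}$ among the neighbors, and step 5 has at most $|\Gamma_v|$ replies. By induction on $t$, every node finishes every phase. The run therefore defines colorings satisfying Eq. (3) at all levels.

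**Marks split colors.** Suppose that $b$ is the level-$t$ color of $r$ replies in step 5 of phase $t$ at $v$. We show that $b$ has at least $r$ real grandchildren. This is clear for $r=1$.

For $r\ge2$, node $v$ flags $b$. Choose a holder $u_i$ of the $i$-th of these replies. Since edges are undirected, $u_i$ waits for $v$ in phase $t+1$, finds the flag, and uses its current state as its mark. The mark of $u_i$ extends the $i$-th reply, while for $j>i$ the mark of $u_j$ does not. Hence $c_{t+2}(u_1),\dots,c_{t+2}(u_r)$ are distinct grandchildren of $b$.

In particular, a real color with a nonblank mark has a flagged grandparent, and so it is not calm. This is the hypothesis of Lemma S.1.

**Lists are short.** By induction, the entries of $\sigma_t(v)$ are real, have levels below $t$, and have distinct parents. Each entry differs from the guess made from the entries before it. Lemma S.1 gives $|\sigma_t(v)|<27n$.

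**Counting is fast.** Consider phase $t\ge1$ at $v$. For every $q$ occurring in $c_t(v)$, the color $f(q)$ is a real child of $q$. Indeed, either $v$ appended it in this phase, or the last query of step 4 confirmed it for all neighbors with color $q$. The exceptional neighbors therefore have at most $n_t-n_{t-1}$ distinct colors of level $t$.

Each such color accounts for at most as many replies as it has real grandchildren. So the number of replies in step 5 is at most
$$(n_t-n_{t-1})+(n_{t+2}-n_t)=n_{t+2}-n_{t-1}.$$

**Depth.** Let $\tau_t(v)$ be the time at which $v$ finishes phase $t-1$. Put $D_1=n$ and $D_{t+1}=D_t+5+n_{t+2}-n_{t-1}$. We prove by induction that
$$\tau_t(v)\le D_t+|\sigma_t(v)|. \tag{8}$$
Phase $0$ takes at most $n$ layers, which gives the case $t=1$.

For phase $t\ge1$, let $M$ be the largest value of $|\sigma_t(u)|$ over $u\in\Gamma_v\cup\{v\}$. Step 1 ends by time $D_t+M+1$. Steps 2 and 3 take one layer each. Step 4 takes $|\sigma_{t+1}(v)|-M+1$ layers, and step 5 takes at most $n_{t+2}-n_{t-1}+1$. The sum is $D_{t+1}+|\sigma_{t+1}(v)|$, which proves Eq. (8).

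Since $\sum_t(n_{t+2}-n_{t-1})\le3n$, we obtain $\tau_T(v)\le n+5T+3n+27n$. Thus the state at time $5T+31n$ determines $c_T(v)$, and hence $\mathrm{wl}_T(v)$, by a rule that does not depend on the graph. Taking $T=2n$ gives depth $41n$.

For the lower bound, take two $n$-node paths whose features are all equal, except at one end of one path. The opposite ends have different 1-WL colors, but have equal states through time $n-2$ in every network. ∎

### Proof of Theorem 4.2

Both remaining lower bounds use the following adversary argument.

**Lemma S.2.** *Fix a network of span $k$, a time $l$, and a family of graphs on one node set, indexed by free bits. Suppose that $\Gamma_v$ and $h_v^l$ do not depend on the bits. Suppose that each $h_u^l$ with $u\in\Gamma_v$ depends on at most one bit, that different neighbors depend on different bits, and that different neighbors never share a state. Then at most $k$ of these bits can be fixed so that $h_v^{l+1}$ is independent of the remaining free bits.*

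*Proof.* Among all states that a neighbor not yet chosen can take, find the first in the ranking of $h_v^l$. Choose that neighbor and fix its bit, if it has one, so that it takes this state. Repeat $k$ times, or until all neighbors are chosen. Under every assignment of the remaining bits, the chosen neighbors precede all others and have the chosen states. ∎

**The initial graph.** Let $S=T/2$, $L=\lfloor\sqrt{n/(6k)}\rfloor\ge1$ and $w=2kL+1$. The graph $G_0$ has *relays* $y_0,\dots,y_S$ and $y_0'$, and *decoys* $d_{j,i}$ for $j\in\mathbb Z_L$ and $1\le i\le w$. All features are distinct. For $0\le s<S$ and $j=s\bmod L$, every $d_{j,i}$ reads $y_s$, and $y_{s+1}$ reads every $d_{j,i}$.

Place relays with index $s$ in *tier* $2s$ and decoys $d_{j,i}$ in tier $2j+1$, with tiers taken modulo $2L$. Every node reads only from the preceding tier.

We construct $G_1,\dots,G_S$ with the same tier property. In $G_s$, the relay $y_s$ and a relay $y_s'$ will have equal states at all times
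$$0\le l\le\theta_s:=s(2L+2)-1.$$
For $s=0$ this condition is empty.

**New bits.** Suppose $G_s$ is constructed with $s<S$, and put $\theta=\theta_s$ and $j=s\bmod L$. For $\xi\in\{0,1\}^w$, obtain $G_s(\xi)$ by letting $d_{j,i}$ read $y_s'$ in place of $y_s$ whenever $\xi_i=1$. These graphs have three properties.

(a) *Through time $\theta+1$, all states are the same as in $G_s$.* If they agree at a time $l\le\theta$, then $y_s$ and $y_s'$ have equal states at that time. Every node then has the same multiset of neighbor states as in $G_s$.

(b) *For $0\le e\le2L-1$, the states in tier $2j+1+e$ are independent of $\xi$ through time $\theta+1+e$.* The case $e=0$ follows from (a). For $e\ge1$, the nodes of this tier read fixed sets of nodes in the preceding tier, so induction on $e$ applies.

(c) *Through time $\theta+2L+1$, the state of $d_{j,i}$ depends only on $\xi_i$.* Its neighbors lie in tier $2j$, whose states are independent of $\xi$ through time $\theta+2L$ by (b).

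**Hiding a difference.** By (b), the state of $y_{s+1}$ at time $\theta+2$ is independent of $\xi$. By (c), Lemma S.2 applies to $y_{s+1}$ successively at the $2L$ times $\theta+2,\dots,\theta+2L+1$. It fixes at most $2kL<w$ bits. Hence there are strings $\xi$ and $\xi'$, differing in exactly one position $i$, for which $y_{s+1}$ has the same state at time $\theta+2L+2=\theta_{s+1}$.

Form $G_{s+1}$ by adding two nodes to $G_s(\xi)$:

- A node $d_s'$ has the feature and tier of $d_{j,i}$. It reads the nodes that $d_{j,i}$ reads in $G_s(\xi')$.
- A relay $y_{s+1}'$ has the feature and tier of $y_{s+1}$. It reads the same nodes as $y_{s+1}$, with $d_s'$ in place of $d_{j,i}$.

No old node reads a new one, so the old states are unchanged. By (b) for tier $2j$, the node $d_s'$ has the same states as $d_{j,i}$ has in $G_s(\xi')$, through time $\theta+2L+1$. By (c), the other neighbors of $y_{s+1}'$ also have their states from $G_s(\xi')$ through that time.

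Therefore, at time $\theta_{s+1}$, the node $y_{s+1}'$ has the state of $y_{s+1}$ in $G_s(\xi')$. This equals the state of $y_{s+1}$ in $G_{s+1}$. Equality at earlier times follows because states contain their histories. The induction is complete.

**Separation by 1-WL.** We show that $\mathrm{wl}_{2s}(y_s)\ne\mathrm{wl}_{2s}(y_s')$ in $G_S$ for all $s\le S$. For $s=0$, the features differ.

Assume the statement for $s<S$, and let $d_{j,i}$ be the decoy copied at that step. One of $d_{j,i}$ and $d_s'$ reads $y_s$ and the other reads $y_s'$, since later steps change only edges from later relays. None of their other neighbors has the feature of $y_s$ or $y_s'$. So these two nodes are separated in round $2s+1$. The neighborhoods of $y_{s+1}$ and $y_{s+1}'$ differ only in these two nodes, so they are separated in round $2s+2$.

**Parameters.** The number of nodes of $G_S$ is
$$3S+2+L(2kL+1)\le n/2+3kL^2\le n.$$
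The nodes $y_S$ and $y_S'$ are separated by $T$ rounds of 1-WL. Their states are equal at all times $l<T(L+1)$, and $L+1>\sqrt{n/(6k)}$. ∎

### Proof of Theorem 4.3

The upper bound is given in Section 3.4. For the lower bound, take the rooted tree with all leaves at depth $T$, in which the root has $\Delta$ children and every other inner node has $\Delta-1$. The feature of each node contains a unique name, and the feature of each leaf also contains a free bit. Let $\Delta_g$ be the number of children of a node at height $g$, and put $\theta_g=\sum_{r=1}^g\lceil\Delta_r/k\rceil$.

We fix bits so that the following invariant holds at time $\theta_g$:

- Every subtree rooted at height $g$ contains exactly one free bit, and its states depend on no other free bit.
- The states above height $g$ depend on no free bit.

This holds for $g=0$. Assume it for $g-1$. In each of the next $\lceil\Delta_g/k\rceil-1$ layers, apply Lemma S.2 at every node of height $g$. The states at heights at least $g$ then remain independent of the free bits. Consequently, each subtree rooted at height $g-1$ continues to depend only on its own bit, so the lemma remains applicable.

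Below each node of height $g$, at most $k(\lceil\Delta_g/k\rceil-1)<\Delta_g$ bits are fixed in these layers. Fix all but one of the remaining free bits below it. Nodes above height $g$ have neighbors only at heights at least $g$, so after one more layer the invariant holds for $g$.

For $g=T$, stop before this last layer. The state of the root at time $\theta_T-1$ is then independent of the remaining free bit. Its round-$T$ color depends on that bit, because this color determines the set of features within distance $T$. Matching $T$ rounds therefore requires depth at least
$$\theta_T=\lceil\Delta/k\rceil+(T-1)\lceil(\Delta-1)/k\rceil .$$
∎
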